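\documentclass[11pt,a4paper]{article}
\usepackage[top=0.75in,left=2.5cm,right=2cm,bottom=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,mathptmx,ntheorem,natbib,tikz,hyperref}
\theoremstyle{plain}
\theoremseparator{:}
\theoremheaderfont{\itshape}
\theorembodyfont{\normalfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\done}{\hfill$\square$}

\title{Necessary and Sufficient Conditions for Identifying Causal Estimands\\ under Self-Censoring with Hidden Causes of Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\noindent
Confounders and outcomes often influence their own missingness, and reluctance to report one variable tends to accompany reluctance to report another. This paper characterizes identification when any number of variables censor themselves and an arbitrary graph describes the hidden causes shared by their missingness indicators. For binary variables, and for a continuous class containing all nondegenerate Gaussian laws, the joint distribution is identified if and only if no connected set of incomplete variables is independent of everything else. For categorical variables, we obtain the generic dimension of the identified set for every graph and all numbers of categories. Its vanishing is necessary and sufficient for generic identification of the average treatment effect and of the natural direct and indirect effects. The criterion is much weaker than completeness. One binary shadow variable generically identifies $d$ variables with $k$ categories each, under unrestricted dependence among their indicators, exactly when $(k+1)^d+1\ge 2k^d$. In the identified categorical cases, two linear least squares steps give a root-$n$ estimator, and one scoring step makes it efficient.

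\section{Introduction}

The average treatment effect (ATE) and its decomposition into a natural direct effect (NDE) and a natural indirect effect (NIE) depend on the joint distribution of treatment, confounders, mediator and outcome. That distribution is hard to recover when data are missing not at random (MNAR), and especially under self-censoring, where a variable affects its own chance of being recorded. The usual remedy is a shadow variable, which is associated with the incomplete variable but has no further bearing on its missingness. It yields identification under a completeness condition \citep{dh,miao}. For categorical data, completeness requires the shadow variable to have at least as many categories as the variable being recovered.

Several studies let the variables under analysis act as shadow variables for one another. \citet{yang} used the outcome to recover MNAR confounders. \citet{zuo24} treated an incomplete mediator and outcome, and \citet{zuo26} studied conditional treatment effects. \citet{ria} considered an incomplete confounder and outcome under six mechanisms. In their Mechanisms III and VI, both variables censor themselves and the two indicators are conditionally independent. Their identification results need completeness in both directions, so the confounder and outcome must have equally many categories. They point to the dependence between missingness processes as a central difficulty, and list the restriction to particular graphs and the reliance on completeness as limitations.

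Independence of the indicators is doubtful in the settings that motivate self-censoring. A respondent who values privacy may withhold both wealth and depression status, and such a trait is rarely measured. Survey methodology has long represented it by a latent variable in parametric models \citep{om}. Nonparametric results are more limited. The independent model goes back to \citet{brown}, and \citet{ma} studied directed graphs for binary outcomes. \citet{li} allowed dependent indicators, provided that the odds ratios between them do not vary with the incomplete variables. A shared hidden cause generally violates this requirement. They also proposed a blockwise variant, with an unrestricted mechanism inside each block. \citet{nguyen} allowed some hidden causes and gave sufficient conditions for two incomplete variables and an external shadow variable. The complete graphical criterion of \citet{nabi} covers hidden variables, but it asks for identification at every distribution and therefore rejects all graphs with self-censoring. \citet{tikka} obtained rank conditions for categorical graphs without self-censoring. To our knowledge, no necessary and sufficient condition has been given for self-censoring with hidden causes of missingness.

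The objective of this paper is to give such conditions for an arbitrary graph of hidden causes. Theorem~\ref{thm:exact} settles every positive binary law and every law in a continuous class that includes the Gaussian laws. Theorem~\ref{thm:cat} settles generic identification for all numbers of categories, and Theorem~\ref{thm:thr} gives explicit thresholds. Theorem~\ref{thm:effects} shows that the same criterion governs the ATE, NDE and NIE. One consequence is that additional incomplete variables can make identification easier, even when their indicators are arbitrarily dependent. A binary shadow variable cannot identify one or two such variables with three categories each, but it generically identifies three.

The categorical results rest on a connection with rigidity theory. The data reveal the directions of certain vectors of probabilities, and the question is whether these directions determine the lengths. For graphs this is the parallel redrawing problem \citep{whiteley}, which \citet{dmr} extended to represented matroids. Lemma~\ref{lem:rigid} is a form of their counting principle, and we include a direct proof. Our contribution is to reduce the missing data problem to this form for every graph and to determine which counts matter.

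Section 2 defines the estimands. Section 3 presents the missingness model, the identification results and the estimator. Section 4 gives illustrations, and Section 5 discusses the scope of the results.

\section{Causal Estimands}

\subsection{Average Treatment Effect}

Write $A$ for a binary treatment, $Y$ for the outcome and $C$ for the confounders. Given consistency, positivity and unconfoundedness, the ATE equals
\[
\tau=E\big\{E(Y\mid A=1,C)-E(Y\mid A=0,C)\big\}.
\]

\subsection{Natural Direct and Indirect Effects}

For a categorical mediator $M$, put
\[
\psi(a,a')=E\Big\{\sum_m E(Y\mid A=a,M=m,C)\,P(M=m\mid A=a',C)\Big\}.
\]
Under sequential ignorability \citep{pearl,imai},
\[
\mathrm{NDE}=\psi(1,0)-\psi(0,0),\qquad \mathrm{NIE}=\psi(1,1)-\psi(1,0),\qquad \tau=\psi(1,1)-\psi(0,0).
\]
We take these functionals of the full-data law as our estimands.

\section{Identification and Estimation with Dependent Missingness}

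\subsection{Missingness Mechanism}

The treatment and mediator are fully observed and may affect missingness in any way. Until Section~\ref{sec:effects} we work within one stratum of $A$, or of $(A,M)$, and suppress it from the notation.

Split $(C,Y)$ into incomplete variables $V=(V_j:j\in N)$, where $N=\{1,\dots,d\}$, and a fully observed vector $Z$ that does not affect missingness. The vector $Z$ is an external shadow variable, and it may be absent. Let $R_j=1$ if $V_j$ is observed. Let $G$ be any graph on $N$, in which an edge permits two indicators to share a hidden cause. Two subsets of $N$ are \emph{separated} if they are disjoint and no edge joins them. A nonempty subset is \emph{connected} if it induces a connected subgraph.

\begin{assumption}\label{as}
(i) $R_S\ind (V_{N\setminus S},Z)\mid V_S$ for all $S\subseteq N$. (ii) $R_S\ind R_T\mid (V,Z)$ for all separated $S,T$. (iii) $P(R_N=1\mid V,Z)>0$.
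\end{assumption}

Parts (i) and (ii) hold when each $R_j$ is a function of $V_j$ and a hidden $U_j$, where $(U_1,\dots,U_d)$ is independent of $(V,Z)$ and $U_S\ind U_T$ for separated sets. The hidden variables can have any dimension and distribution. For complete $G$, part (ii) is vacuous. With $d=2$, no edge and no $Z$, we recover Mechanisms III and VI of \citet{ria}. Figure~\ref{fig} shows three cases.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=1.05]
\node (x) at (0,2) {$X$}; \node (y) at (1.3,2) {$Y$};
\node (rx) at (0,1) {$R^X$}; \node (ry) at (1.3,1) {$R^Y$};
\draw[->] (x)--(y); \draw[->] (x)--(rx); \draw[->] (y)--(ry);
\node at (0.65,-0.6) {(a)};
\node (x1) at (3.4,2) {$X_1$}; \node (x2) at (4.7,2) {$X_2$}; \node (yb) at (6,2) {$Y$};
\node (r1) at (3.4,1) {$R_1$}; \node (r2) at (4.7,1) {$R_2$}; \node (rb) at (6,1) {$R^Y$};
\node (u) at (4.05,0) {$U$};
\draw[->] (x1)--(x2); \draw[->] (x2)--(yb); \draw[->] (x1) to[bend left=35] (yb);
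\draw[->] (x1)--(r1); \draw[->] (x2)--(r2); \draw[->] (yb)--(rb);
\draw[->,dashed] (u)--(r1); \draw[->,dashed] (u)--(r2);
\node at (4.7,-0.6) {(b)};
\node (z) at (8.1,2) {$Z$}; \node (xc) at (9.4,2) {$X$}; \node (yc) at (10.7,2) {$Y$};
\node (rc) at (9.4,1) {$R^X$}; \node (rd) at (10.7,1) {$R^Y$}; \node (uc) at (10.05,0) {$U$};
\draw[->] (z)--(xc); \draw[->] (xc)--(yc); \draw[->] (z) to[bend left=35] (yc);
\draw[->] (xc)--(rc); \draw[->] (yc)--(rd);
\draw[->,dashed] (uc)--(rc); \draw[->,dashed] (uc)--(rd);
\node at (9.4,-0.6) {(c)};
\end{tikzpicture}
\caption{Mechanisms within a stratum: (a) independent indicators; (b) a hidden cause shared by the confounder indicators; (c) a hidden cause shared by all indicators, with a shadow variable $Z$.}
\label{fig}
\end{figure}

Following \citet{dr}, we describe a mechanism by the probabilities $\pi_S=P(R_S=1\mid V,Z)$, with $\pi_\emptyset=1$. These determine the probabilities of all patterns by inclusion--exclusion. Parts (i) and (ii) say exactly that $\pi_S$ depends only on $V_S$ and that $\pi_{S\cup T}=\pi_S\pi_T$ for separated sets. A mechanism is \emph{interior} if all $2^d$ pattern probabilities are bounded away from zero.

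Let $P$ be the law of $(V,Z)$. Its \emph{identified set} consists of all laws $P'$ that, with some mechanism satisfying Assumption~\ref{as}, reproduce the observed-data law. No other restriction is placed on $P'$. We say that $P$ is \emph{identified} if this set is $\{P\}$.

\begin{definition}
A \emph{tilt} is a family of positive functions $\lambda_S(V_S)$, $S\subseteq N$, such that
\begin{align}
&E(\lambda_N\mid V_S,Z)=\lambda_S\quad\text{for all }S,\label{t1}\\
&\lambda_\emptyset=1,\qquad \lambda_{S\cup T}=\lambda_S\lambda_T\quad\text{for separated }S,T.\label{t2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:tilt}
Every law in the identified set has the form $dP'=\lambda_N\,dP$ for a tilt $\lambda$. Under an interior mechanism, every tilt uniformly close enough to $1$ gives a law in the identified set. Moreover, every tilt satisfies
\begin{equation}\label{t3}
E(\lambda_S\mid V_{S'},V_T,Z)=\lambda_{S'}\quad\text{for separated }S,T\text{ and }S'\subseteq S.
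\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $P_S$ be the law of $(V_S,Z)$. By inclusion--exclusion, knowing the observed-data law is equivalent to knowing all the measures $\pi_S\,dP_S$. If $(P',\pi')$ gives the same measures, then $dP'_S=\lambda_S\,dP_S$ with $\lambda_S=\pi_S/\pi'_S$. Equation~\eqref{t1} holds because $P'_S$ is a margin of $P'$, and \eqref{t2} follows from the factorizations of $\pi$ and $\pi'$.

Conversely, given a tilt, put $dP'=\lambda_N\,dP$ and $\pi'_S=\pi_S/\lambda_S$. The measures are unchanged and $\pi'$ factorizes correctly. Its pattern probabilities are positive if $\pi$ is interior and $\lambda$ is close to $1$. Finally, \eqref{t1} gives $E(\lambda_{S\cup T}\mid V_{S'\cup T},Z)=\lambda_{S'\cup T}$, and cancelling $\lambda_T$ gives \eqref{t3}. \done

\subsection{Binary and Continuous Variables}

We first consider two classes of laws.
\begin{itemize}
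\item[(B)] Every $V_j$ is binary, $Z$ is categorical, and all joint probabilities are positive.
\item[(C)] On a product of open intervals, $(V,Z)$ has a density of the form $\exp(\sum_{i<j}\theta_{ij}u_iu_j)\prod_i g_i(u_i)$, where the $g_i$ are positive and continuous.
\end{itemize}
Class (C) contains all nondegenerate Gaussian laws. Membership in these classes is a property of the true law only, and the competing laws remain unrestricted. Call a nonempty $I\subseteq N$ \emph{detached} if $V_I\ind(V_{N\setminus I},Z)$. When $Z$ is absent, $N$ itself is detached.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as} hold, with $P$ in class (B) or (C). If no detached set is connected in $G$, then $P$ is identified under every mechanism. If some detached set is connected, then $P$ is not identified under any interior mechanism.
\end{theorem}

For example, suppose that the study variables cannot be split into two independent groups. Then $P$ is identified as soon as $Z$ is present or $G$ is disconnected. No comparison of dimensions is needed. The result extends to Gaussian copulas, since the model is unchanged by increasing transformations of each variable.

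\paragraph{Identification}
The main step concerns a group of variables whose indicators may be arbitrarily dependent.

\begin{lemma}\label{lem:block}
Let $(V_B,W)$ belong to class (B) or (C), with $W$ in the role of $Z$. Suppose that $\lambda_B(V_B)$ is integrable and that $E(\lambda_B\mid V_S,W)=\lambda_S(V_S)$ for all $S\subseteq B$. Then $\lambda_B=\lambda_J$ for some $J\subseteq B$, possibly empty, with $V_J\ind(V_{B\setminus J},W)$.
\end{lemma}

\noindent\emph{Proof for (B).} For each value $u$ of $W$, define polynomials in $t=(t_j:j\in B)$ by
\[
F_u(t)=\sum_x P(V_B=x,W=u)\,t^x,\qquad \tilde F_u(t)=\sum_x \lambda_B(x)P(V_B=x,W=u)\,t^x,
\]
where $x\in\{0,1\}^B$. Let $Q=\tilde F_uF_{u'}-\tilde F_{u'}F_u$, which has degree at most two in each variable. For each $j$, apply to $Q$ one of three operations: set $t_j=0$, take the coefficient of $t_j^2$, or set $t_j=1$. On each factor, these respectively select $x_j=0$, select $x_j=1$, or sum over $x_j$.

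Let $S$ be the set of selected coordinates and $x_S$ their values. By hypothesis, both products in $Q$ become $\lambda_S(x_S)P(x_S,u)P(x_S,u')$, so the result is zero. The three operations determine a quadratic. Hence $Q=0$.

Write $F_u=DH_u$, where $D$ is the greatest common divisor of the $F_u$. The rational function $\tilde D=\tilde F_u/H_u$ does not depend on $u$. Its reduced denominator divides every $H_u$, so it is a polynomial. Let $J$ index the variables occurring in $D$. Each $F_u$ has degree exactly one in each variable, so $H_u$ involves exactly the variables in $B\setminus J$. Since $\tilde F_u$ has degree at most one in each variable, $\tilde D$ involves only variables in $J$. Comparing coefficients in $F_u=DH_u$ gives the independence. Comparing them in $\tilde F_u=\tilde DH_u$ shows that $\lambda_B$ depends only on $x_J$, so $\lambda_B=\lambda_J$.

\medskip
\noindent\emph{Proof for (C).} Join two variables when their coefficient $\theta_{ij}$ is nonzero, and treat $W$ as a single vertex. Let $J$ consist of the indices in $B$ with no path to $W$. Then $V_J\ind(V_{B\setminus J},W)$. Let $I$ be a minimal set such that $\lambda_B$ is almost surely a function of $V_I$. It suffices to show that $I\subseteq J$.

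Otherwise, take a shortest path $W,i_1,\dots,i_m$ from $W$ to $I$, and put $S=B\setminus\{i_1,\dots,i_m\}$. Condition on $V_S$. The path has no chords, so $W,V_{i_1},\dots,V_{i_m}$ form a Markov chain. Each transition is an exponential family in the new variable, with a natural parameter that is a nonzero linear function of the preceding one. Each transition is therefore complete, because a Laplace transform that vanishes on a set of positive measure comes from the zero function.

Given $V_S$, the difference $\lambda_B-\lambda_S$ depends only on $V_{i_m}$ and has mean zero given $W$. Applying completeness along the chain gives $\lambda_B=\lambda_S$. Thus $\lambda_B$ is a function of $V_I$ and also of $V_S$. The density is positive on a product set, so $\lambda_B$ is a function of $V_{I\setminus\{i_m\}}$. This contradicts minimality. \done

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:exact}.} Suppose that no detached set is connected, and let $\lambda$ be a tilt. We show by induction on $|I|$ that $\lambda_I=1$ whenever $I$ is detached or $I=N$.

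Let $B$ be a component of the graph induced on $I$. Put $W=V_{I\setminus B}$ if $I$ is detached, and $W=(V_{N\setminus B},Z)$ otherwise. The law of $(V_B,W)$ is in the same class as $P$, because the law of a detached set equals its conditional law given the other variables. By \eqref{t3} and Lemma~\ref{lem:block}, $\lambda_B=\lambda_J$ for some $J\subseteq B$ that is empty or detached. If $J=I$, then $I=B$ is connected and detached, which is excluded. So $\lambda_B=1$ by induction, and \eqref{t2} gives $\lambda_I=1$. Lemma~\ref{lem:tilt} now gives identification.

Conversely, let $I$ be connected and detached, with density or mass function $p_I$. Choose nonzero, bounded, compactly supported functions $\phi_j$ with integral or sum zero, and put $f=\prod_{j\in I}\phi_j(V_j)/p_I(V_I)$. Then $f$ is bounded, and $E(f\mid V_S,Z)=0$ unless $S\supseteq I$. Set $\lambda_S=1+\epsilon f$ for $S\supseteq I$, and $\lambda_S=1$ otherwise. This family satisfies \eqref{t1}. It satisfies \eqref{t2} because a connected subset of the union of two separated sets lies in one of them. For small $\epsilon\ne0$, Lemma~\ref{lem:tilt} gives a second law in the identified set. \done

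\subsection{Categorical Variables}\label{sec:cat}

Now let $V_j$ have $k_j\ge2$ categories and let $Z$ have $\ell\ge1$ categories, with $\ell=1$ when $Z$ is absent. Write $p(v,z)$ for the table of probabilities and $p_S(v_S,z)$ for its margins. A statement holds for \emph{generic} $p$ if it holds outside the zero set of a nonzero polynomial. In particular, it then holds for almost every table. Put
\[
k_S=\prod_{j\in S}k_j,\qquad k_S^-=\prod_{j\in S}(k_j-1),\qquad k_S^+=\prod_{j\in S}(k_j+1),
\]
with empty products equal to one.

\begin{definition}
A \emph{reduction} for $G$ assigns to each $S\subseteq N$ a subset $\sigma(S)\subseteq S$ such that:
\begin{itemize}
\item[(R1)] $\sigma(S')=\sigma(S)$ whenever $\sigma(S)\subseteq S'\subseteq S$;
\item[(R2)] for separated $S,T$, at least one of $\sigma(S),\sigma(T)$ is empty, and $\sigma(S\cup T)=\sigma(S)\cup\sigma(T)$.
\end{itemize}
Its \emph{deficiency} is
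\begin{equation}\label{def}
\delta(\sigma)=\sum_{I\ne\emptyset:\ \sigma(I)=I}\big\{k_I-\ell\,r_I\,(k_I-k_I^-)\big\},\qquad
r_I=\sum_{S:\ \sigma(S)=I}k^-_{S\setminus I}.
\end{equation}
Let $\delta^*$ be the largest deficiency of a reduction for $G$.
\end{definition}

The set $\sigma(S)$ lists the variables on which $\lambda_S$ is allowed to depend, and each term of \eqref{def} counts unknowns minus equations. The reduction $\sigma\equiv\emptyset$ shows that $\delta^*\ge0$. The integer $\delta^*$ depends only on $G$ and the numbers of categories.

\begin{theorem}\label{thm:cat}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(a)] If $\delta^*=0$, a generic positive table $p$ is identified under every mechanism.
\item[(b)] If $\delta^*>0$, no positive table is identified under any interior mechanism.
\item[(c)] For generic positive $p$ and every interior mechanism, the identified set lies in an affine space of dimension $\delta^*$ and contains a neighbourhood of $p$ in that space.
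\end{itemize}
\end{theorem}

\paragraph{Identification}
A \emph{cell} is a pair $w=(S,v_S)$, and $e_w$ is the indicator of $\{V_S=v_S\}$, viewed as a function of $v$. A family $\lambda$ assigns a number $\lambda_w$ to each cell. Regard a table as an $\ell\times k_N$ matrix, so that $pe_w=p_S(v_S,\cdot)$. Equation~\eqref{t1} then says that there is a table $h$ with
\begin{equation}\label{par}
he_w=\lambda_w\,pe_w\quad\text{for every cell }w.
\end{equation}
Necessarily $h=\lambda_Np$. We use \eqref{par} for all real tables and families, without normalization.

For a partition $\mathcal B$ of the cells, let $\Lambda_{\mathcal B}(p)$ be the space of solutions $\lambda$ of \eqref{par} that are constant on each class. For a class $b$, let $\mathcal E_b$ be the span of $\{e_w:w\in b\}$.

\begin{lemma}\label{lem:rigid}
For every $p$,
\[
\dim\Lambda_{\mathcal B}(p)\ge \ell k_N-\sum_{b\in\mathcal B}(\ell\dim\mathcal E_b-1).
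\]
For generic $p$, equality holds if some $\lambda\in\Lambda_{\mathcal B}(p)$ takes distinct values on distinct classes.
\end{lemma}

\noindent\emph{Proof.} The space $\Lambda_{\mathcal B}(p)$ is isomorphic to the kernel of the linear map
\[
\Phi_p:\big(h,(\lambda_b)_b\big)\longmapsto\big((h-\lambda_bp)|_{\mathcal E_b}\big)_b .
\]
Its domain has dimension $\ell k_N+|\mathcal B|$ and its target has dimension $\ell\sum_b\dim\mathcal E_b$. This gives the inequality, with equality when $\Phi_p$ is onto.

For generic $p$, the map $\Phi_p$ has the largest possible rank. Let $(h,\lambda)$ lie in its kernel, with distinct $\lambda_b$. For any table $p'$, we have $\Phi_{p+tp'}(h,\lambda)=-t(\lambda_bp'|_{\mathcal E_b})_b$. The vector $(\lambda_bp'|_{\mathcal E_b})_b$ must lie in the image of $\Phi_p$, since otherwise $\Phi_{p+tp'}$ would have larger rank for small $t\neq0$.

Let $(\Omega_b)_b$ be a linear functional that annihilates the image, and view each $\Omega_b$ as a functional on tables. Annihilation means that $\sum_b\Omega_b=0$ and that $\Omega_b(p)=0$ for every $b$. The preceding paragraph gives $\sum_b\lambda_b\Omega_b=0$, so $(\lambda_b\Omega_b)_b$ also annihilates the image. Repeating the argument gives $\sum_b\lambda_b^m\Omega_b=0$ for all $m\ge0$. The $\lambda_b$ are distinct, so every $\Omega_b$ is zero and $\Phi_p$ is onto. \done

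\medskip
\noindent\emph{Proof of Theorem~\ref{thm:cat}.}

\emph{Step 1: each reduction gives a lower bound.} Given $\sigma$, let $\mathcal B_\sigma$ group the cells $(S,v_S)$ by the value of $(\sigma(S),v_{\sigma(S)})$. By (R1), the values of $\sigma$ are its fixed points, and for each fixed point $I$ the family $\{S\setminus I:\sigma(S)=I\}$ is closed under subsets. The span of a class $(I,v_I)$ is therefore the indicator of $v_I$ times a hierarchical space of main effects and interactions, of dimension $r_I$. There are $k_I$ such classes. Also $k_N=\sum_Sk^-_S=\sum_Ik_I^-r_I$, where $I$ runs over all fixed points, including $\emptyset$. The right side of Lemma~\ref{lem:rigid} is thus
\begin{equation}\label{count}
\sum_I\big\{\ell k_I^-r_I-k_I(\ell r_I-1)\big\}=1+\delta(\sigma).
\end{equation}
By (R2), every element of $\Lambda_{\mathcal B_\sigma}(p)$ with $\lambda_\emptyset=1$ satisfies \eqref{t2}. Those near the constant family $1$ are tilts. For positive $p$, the map $\lambda\mapsto\lambda_Np$ is injective on solutions of \eqref{par}. By Lemma~\ref{lem:tilt}, the identified set under an interior mechanism contains a ball of dimension $\delta^*$. This proves (b).

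\emph{Step 2: the problem is generically linear.} Let $S,T$ be nonempty and separated, with $k_S\le k_T$. Taking $S'=\emptyset$ in \eqref{t3} gives
\[
\sum_{v_S}\{\lambda_S(v_S)-1\}\,p_{S\cup T}(v_S,v_T,z)=0\quad\text{for all }(v_T,z).
\]
For generic $p$ this system has rank $k_S$, so $\lambda_S=1$. Every tilt therefore satisfies the linear equations
\begin{equation}\label{glue}
\lambda_S=\lambda_\emptyset,\qquad\lambda_{S\cup T}=\lambda_T\qquad\text{for separated }S,T\text{ with }k_S\le k_T .
\end{equation}
Conversely, \eqref{glue} and $\lambda_\emptyset=1$ imply \eqref{t2}. Let $\Lambda(p)$ be the space of solutions of \eqref{par} and \eqref{glue}. For generic positive $p$, the tilts are exactly its positive elements with $\lambda_\emptyset=1$, and they span it. Step 1 gives $\dim\Lambda(p)\ge1+\delta^*$. The reverse inequality will prove both (a) and (c).

\emph{Step 3: the solutions define a reduction.} Write $w\sim w'$ if $\lambda_w=\lambda_{w'}$ for all $\lambda\in\Lambda(p)$. This says that appending a row does not raise the rank of a matrix whose entries are polynomials in $p$. Hence the relation is the same for all generic $p$. Relabelling the categories of any $V_j$ preserves \eqref{par}, \eqref{glue} and genericity, so $\sim$ is invariant under relabelling.

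Let $\sigma(S)$ be the set of $j\in S$ such that $\lambda_S$ depends on $v_j$ for some $\lambda\in\Lambda(p)$. If $\sigma(S)\subseteq S'\subseteq S$, summing \eqref{par} over $v_{S\setminus S'}$ gives $\lambda_{S'}=\lambda_S$. This proves (R1), and shows that each cell $(S,v_S)$ is equivalent to $(\sigma(S),v_{\sigma(S)})$. Equation~\eqref{glue} gives (R2).

\emph{Step 4: the classes of $\sim$ are those of $\mathcal B_\sigma$.} Let $I,I'$ be fixed points of $\sigma$, and suppose that distinct cells $(I,x)$ and $(I',x')$ are equivalent. We use the following observation. If $j\in I$, two cells on $I$ that differ only at $j$ cannot be equivalent. Otherwise invariance would make all such pairs equivalent, and $j$ would not belong to $\sigma(I)$.

If $I\neq I'$, we may assume that some $j$ lies in $I\setminus I'$. A relabelling of $V_j$ moves $(I,x)$ and fixes $(I',x')$, which contradicts the observation. So $I=I'$, and $x_j\ne x'_j$ for some $j$. If $k_j\ge3$, a transposition moves $x_j$ and fixes $x'_j$, with the same contradiction.

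It remains to treat $k_j=2$. Let $T$ consist of the indices outside $I$ that have no neighbour in $I$. If $\ell k_T\ge2$, apply \eqref{t3} with $S=I$ and $S'=I\setminus\{j\}$. For each $v_{S'}$ this gives a homogeneous system in the two values of $\lambda_I-\lambda_{S'}$, which generically has rank two. Thus $\lambda_I$ does not depend on $v_j$, a contradiction.

If $\ell k_T=1$, then $Z$ is absent and $T$ is empty. By (R2) the set $I$ is connected, and so every superset of $I$ is connected. Take $h(v)=\prod_{i\in I}\phi_i(v_i)$, where each $\phi_i$ is nowhere zero and sums to zero, and put $\lambda_S=h_S/p_S$. This family solves \eqref{par} and vanishes unless $S\supseteq I$. It therefore satisfies \eqref{glue}. For generic $p$ it has $\lambda_I(x)\ne\lambda_I(x')$, which is the final contradiction.

\emph{Step 5: the count is exact.} The equations \eqref{glue} only equate equivalent cells, so Step 4 gives $\Lambda(p)=\Lambda_{\mathcal B_\sigma}(p)$. A real vector space is not a finite union of proper subspaces, so some element takes distinct values on all classes. Lemma~\ref{lem:rigid} and \eqref{count} give $\dim\Lambda(p)=1+\delta(\sigma)\le1+\delta^*$. \done

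\paragraph{Estimation}
Step 2 leads to an explicit estimator. Let $o_S(v_S,z)=P(R_S=1,V_S=v_S,Z=z)$ and $\omega_S=1/\pi_S$. First, for each pair of nonempty separated sets with $k_S\le k_T$, solve
\begin{equation}\label{ls1}
\sum_{v_S}\tilde\omega_S(v_S)\,o_{S\cup T}(v_S,v_T,z)=o_T(v_T,z)
\end{equation}
for $\tilde\omega_S$. Second, solve for all the weights $\omega$ from
\begin{equation}\label{ls2}
\omega_\emptyset=1,\qquad \omega_S=\tilde\omega_S,\quad \omega_{S\cup T}=\tilde\omega_S\,\omega_T\ \text{ for these pairs},\qquad
\omega_{I}\,o_{I}=\sum_{v_{N\setminus I}}\omega_No_N\ \text{ for all }I .
\end{equation}
Both systems are linear. Replace $o$ by sample frequencies, solve each by least squares, and normalize $\hat\omega_N\hat o_N$ to obtain $\hat p$.

\begin{corollary}\label{cor:est}
Suppose that $\delta^*=0$, that $p$ is generic and positive, and that the sample is independent and identically distributed. Then $\hat p$ is root-$n$ consistent and asymptotically normal. Under an interior mechanism, one Fisher scoring step from $(\hat p,1/\hat\omega)$ is asymptotically efficient.
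\end{corollary}

\noindent\emph{Proof.} By Step 2, the unique solution of \eqref{ls1} is $1/\pi_S$. The substitution $\lambda_S=\omega_S\pi_S$ turns \eqref{ls2} into \eqref{par}, \eqref{glue} and $\lambda_\emptyset=1$, whose only solution is $1$. Both coefficient matrices therefore have full column rank. The estimator is a smooth function of the frequencies near their true values, and the delta method applies.

Near an interior mechanism, $p$ and the $\pi_S$ for connected $S$ are free parameters of a multinomial model with positive probabilities. The estimator is a smooth left inverse of this parameterization, so the Fisher information is nonsingular. The standard theory of one-step estimators applies \citep[Section 5.7]{vdv}. \done

\medskip
Full column rank of \eqref{ls1} and \eqref{ls2} is a property of the observed-data law. Whenever it holds, it certifies identification without any appeal to genericity.

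\subsection{Explicit Thresholds}

For nonempty $I\subseteq N$, let $L_I=\ell k_{N\setminus I}$ be the number of joint categories of all the variables outside $I$, and put
\[
\alpha_I=\frac{k_I}{k_I-k_I^-},\qquad \beta_I=\frac{k_I^+-1}{k_I^+-k_I}.
\]

\begin{theorem}\label{thm:thr}
\begin{itemize}
\item[(a)] If $L_I\ge\beta_I$ for every connected $I$, then $\delta^*=0$.
\item[(b)] If $L_I<\beta_I$ for some clique $I$, or $L_I<\alpha_I$ for some connected $I$, then $\delta^*>0$.
\end{itemize}
In particular, when $G$ is a disjoint union of cliques, generic identification holds if and only if
\begin{equation}\label{clique}
L_I\,(k_I^+-k_I)\ge k_I^+-1\quad\text{for every nonempty subset $I$ of a clique.}
\end{equation}
\end{theorem}

Completeness of the outside variables for $V_I$ would require $L_I\ge k_I$. This agrees with \eqref{clique} for a single variable, and is far stronger for large $I$. For general graphs, (a) and (b) nearly meet, since
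\[
k_I^+-k_I=\sum_{S\subsetneq I}k_S\ge\sum_{S\subsetneq I}k^-_S=k_I-k_I^-
\]
implies $\beta_I<\alpha_I+1$. At most one integer value of each $L_I$ lies between the two thresholds, and Theorem~\ref{thm:cat} decides those cases.

\paragraph{Identification}
For a clique $I$, the map $\sigma(S)=S\cap I$ is a reduction. Its fixed points are the subsets $J\subseteq I$, each with $r_J=k_{N\setminus I}$, so
\begin{equation}\label{dI}
\delta(\sigma)=k_I^+-1-L_I(k_I^+-k_I).
\end{equation}
For connected $I$, put $\sigma(S)=I$ if $S\supseteq I$ and $\sigma(S)=\emptyset$ otherwise. This is a reduction with deficiency $k_I-L_I(k_I-k_I^-)$. These two examples prove (b).

For (a), first let $G$ be complete, so that \eqref{glue} is vacuous. Write a cell as a word whose $j$th letter is either a category of $V_j$ or a symbol $*$, meaning that $j\notin S$. Then $e_w$ is a tensor product of vectors $e_1,\dots,e_{k_j}$ and $e_*=\sum_ie_i$. The linear involution that sends $e_1$ to $-e_*$ and fixes $e_2,\dots,e_{k_j}$ also sends $e_*$ to $-e_1$. Compose $h$ and $p$ in \eqref{par} with this map in position $j$. The signs cancel, so $\sim$ is invariant under exchanging the letters $1$ and $*$. Hence it is invariant under all permutations of the $k_j+1\ge3$ letters in each position.

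Suppose that two equivalent words differ in position $j$. A transposition in that position fixes one and moves the other, giving equivalent words that differ only at $j$. By invariance, all words differing only at $j$ are equivalent. Let $I$ be the set of positions in which equivalent words never differ. We have shown that $w\sim w'$ if and only if $w$ and $w'$ agree on $I$. Thus every $\lambda\in\Lambda(p)$ satisfies $\lambda_S=\lambda_{S\cap I}$, and Step 5 shows that $\dim\Lambda(p)-1$ equals \eqref{dI}.

Now let $G$ be arbitrary and $p$ generic and positive. Choose a minimal set $B$ such that $\lambda_S=\lambda_{S\cap B}$ for all $S$ and all tilts. Suppose that $B\ne\emptyset$. If $B$ splits into nonempty separated sets $B_1,B_2$ with $k_{B_1}\le k_{B_2}$, then $\lambda_{B_1}=1$ by Step 2. Equations~\eqref{t1} and \eqref{t2} then give $\lambda_{S\cap B}=\lambda_{S\cap B_2}$, contrary to minimality. So $B$ is connected.

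Apply \eqref{t1} to the sets $S\cup(N\setminus B)$ with $S\subseteq B$. It shows that $(\lambda_S)_{S\subseteq B}$ solves \eqref{par} for the complete graph on $B$, with $(V_{N\setminus B},Z)$ as the shadow variable. The complete-graph result supplies a set $I\subseteq B$, and minimality forces $I=B$. The solution space for that problem then has dimension
\[
1+\{k_B^+-1-L_B(k_B^+-k_B)\}\le1,
\]
because $L_B\ge\beta_B$. It contains only constants, which again contradicts minimality. Hence $B=\emptyset$, the only tilt is $1$, and $\delta^*=0$. \done

\begin{corollary}\label{cor:equal}
Let every $V_j$ have $k$ categories.
\begin{itemize}
\item[(a)] Without $Z$, generic identification holds if and only if $G$ is disconnected.
\item[(b)] Generic identification holds for every $G$ if $\ell\{(k+1)^d-k^d\}\ge(k+1)^d-1$. For complete $G$ this is also necessary. When $\ell=2$, the condition is $(k+1)^d+1\ge2k^d$.
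\end{itemize}
\end{corollary}

\noindent\emph{Proof.} For $|I|=s$, the inequality $\beta_I\le k$ is equivalent to $1+k+\dots+k^s\le(k+1)^s$, which is true. Every proper subset $I$ therefore has $L_I\ge k\ge\beta_I$. Only $I=N$ remains, and it matters only if $G$ is connected. Apply Theorem~\ref{thm:thr}, noting that $L_N=\ell$ and $\alpha_N>1$. \done

\subsection{Average Treatment Effect and Natural Direct and Indirect Effects}\label{sec:effects}

We now impose Assumption~\ref{as} in each stratum of $(A,M)$, with the same graph and otherwise unrelated mechanisms. The stratum probabilities are observed. Hence the positive parts of Theorems~\ref{thm:exact}--\ref{thm:thr}, applied in every stratum, identify all three effects, and Corollary~\ref{cor:est} yields plug-in estimators. An effect could in principle be identified when the joint law is not. The next theorem shows that this is exceptional.

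\begin{theorem}\label{thm:effects}
Let all variables be categorical, let $M$ have at least two categories, and let $Y$ be a component of $V$ with distinct numerical values. If $\delta^*=0$, then the ATE, NDE and NIE are identified for almost every law of $(A,M,V,Z)$. If $\delta^*>0$, then for almost every law and all interior mechanisms, none of them is identified. Without a mediator, the same statements hold for the ATE.
\end{theorem}

\paragraph{Identification}
Only the case $\delta^*>0$ needs proof. Fix a stratum $(1,m_0)$ with generic table $p$, and let
\[
\mathcal H(p)=\{\lambda_Np:\lambda\in\Lambda(p),\ \lambda_\emptyset=0\}.
\]
This space is nonzero, and its elements have total mass zero. For $h\in\mathcal H(p)$ and small $t$, the table $p+th$ lies in the identified set.

For a function $s$ of $y$, consider the statement that $\sum_ys(y)h(c,y)=0$ for all $c$ and all $h\in\mathcal H(p)$. As in Step 3, it is either generically true or generically false. The functions for which it is true form a vector space invariant under permutations of the categories of $Y$. If that space contained both $s\equiv1$ and $s(y)=y$, subtracting transposed copies of the latter would show that it contains every function. This would force $\mathcal H(p)=0$. So we can choose $h$ such that $\sum_yh(c,y)$ or $\sum_yy\,h(c,y)$ is nonzero for some $c$.

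Work with unnormalized positive tables. Let $q_a(c)$ be the mass of $\{A=a,C=c\}$, and put $q=q_0+q_1$. Write $g_a(m\mid c)=P(M=m\mid A=a,C=c)$ and $\mu_{am}(c)=E(Y\mid A=a,M=m,C=c)$. A dot denotes the derivative at $t=0$ along $p+th$, and $\dot\mu$ stands for $\dot\mu_{1m_0}$. By the choice of $h$, the functions $\dot q$ and $\dot\mu$ are not both zero. Up to division by the total mass, which does not change,
\begin{align*}
\dot\psi(0,0)&=\sum_c\dot q(c)\sum_mg_0(m\mid c)\mu_{0m}(c),\\
\dot\psi(1,0)&=\sum_c\dot q(c)\sum_mg_0(m\mid c)\mu_{1m}(c)+\sum_cq(c)g_0(m_0\mid c)\dot\mu(c).
\end{align*}
The derivative $\dot\psi(1,1)$ involves neither $g_0$ nor the $\mu_{0m}$. When $\dot q\equiv0$, it equals $\sum_cq(c)g_1(m_0\mid c)\dot\mu(c)$. As the other strata vary, the quantities $q_0$, $g_0$, $\mu_{0m}$ and $\mu_{1m}$ for $m\ne m_0$ vary freely over an open set.

Suppose that $\dot q(c_0)\ne0$ for some $c_0$. The derivatives of the ATE and NDE then have a nonzero coefficient on $\mu_{0m_0}(c_0)$. For $m_1\ne m_0$, the coefficient of $\mu_{1m_1}(c_0)$ in the derivative of the NIE is $-\dot q(c_0)g_0(m_1\mid c_0)$ plus a term free of $g_0$, so it is not identically zero.

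Suppose instead that $\dot q\equiv0$ and $\dot\mu(c_0)\ne0$. The coefficients of $q_0(c_0)$ in the derivatives of the ATE, NDE and NIE are $\dot\mu(c_0)$ times $g_1$, $g_0$ and $g_1-g_0$, respectively, evaluated at $(m_0\mid c_0)$. None is identically zero.

In both cases, each derivative is a nonzero rational function of the tables of the other strata. The set of laws at which an effect has zero derivative along all of $\mathcal H(p)$ is semialgebraic, and Fubini's theorem shows that it is null. At every other law the effect varies over the identified set. Taking $M$ constant gives the statement without a mediator. \done

\section{Illustrations}

The figures in this section are exact consequences of the theorems.

\subsection{One Confounder and One Outcome}

Let $X$ and $Y$ have $J$ and $K$ categories. In Figure~\ref{fig}(a), the only reductions are $\sigma\equiv\emptyset$ and the intersections with a single index, so $\delta^*=|J-K|$. This recovers the condition $J=K$ of \citet{ria}. In Figure~\ref{fig}(c), where the indicators are arbitrarily dependent, \eqref{clique} becomes
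\[
\ell J\ge K,\qquad \ell K\ge J,\qquad \ell(J+K+1)\ge JK+J+K .
\]
For large $J=K$, a shadow variable with about half as many categories as either variable is enough.

\subsection{Several Incomplete Variables}

Table~\ref{tab} gives the smallest shadow variable that suffices under unrestricted dependence. Recovering the whole vector by completeness requires $k^d$ categories. Recovering one variable at a time, in the manner of sequential arguments such as those of \citet{tang} and \citet{nguyen}, requires $k$. The exact requirement falls to two once $d$ is about $k\log2$.

\begin{table}[ht]
\centering
\caption{Smallest $\ell$ giving generic identification of $d$ variables with $k$ categories when $G$ is complete.}
\label{tab}
\begin{tabular}{ccccccccc}
\toprule
 & $d=1$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\midrule
$k=3$ & 3 & 3 & 2 & 2 & 2 & 2 & 2 & 2\\
$k=4$ & 4 & 3 & 3 & 2 & 2 & 2 & 2 & 2\\
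$k=5$ & 5 & 4 & 3 & 2 & 2 & 2 & 2 & 2\\
$k=10$ & 10 & 6 & 5 & 4 & 3 & 3 & 3 & 2\\
\bottomrule
\end{tabular}
\end{table}

For instance, the depression score analysed by \citet{ria} is built from nine items with four categories. If the items satisfy Assumption~\ref{as}, one binary shadow variable generically identifies their joint law, which has $4^9=262{,}144$ cells.

An external shadow variable is not always needed. Extend Figure~\ref{fig}(b) to $s$ confounders with $k$ categories, whose indicators share an unrestricted hidden cause, and let the self-censored outcome be binary. Theorems~\ref{thm:thr} and \ref{thm:effects} show that the ATE is generically identified if and only if $(k+1)^s+1\ge2k^s$.

\subsection{The Effect of One Edge}

Take $d=3$, $k=4$ and $\ell=2$. Then $\alpha_N=64/37<2<124/61=\beta_N$, so the graph matters. In \eqref{def}, each proper fixed point contributes at most $2$, and a nonempty $\sigma(N)$ contributes at most $-10$. If $\sigma(N)$ is empty, then $\sigma\equiv\emptyset$. For the triangle, the identity reduction attains $\delta^*=12-10=2$. For a path, (R2) allows at most four nonempty proper fixed points, so $\delta^*=0$. Excluding a shared cause for one pair of indicators thus shrinks a two-dimensional identified set to a point.

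\section{Discussion}

We have characterized identification under self-censoring for an arbitrary graph of hidden causes of missingness. For binary and Gaussian variables, the only obstruction is a connected set that is independent of the other variables. For categorical variables, an explicit integer decides generic identification of the joint law and of the three causal effects. The gain over completeness comes from using all the missingness patterns together. Each pattern constrains a different margin of the same table, and these constraints can determine the table when no single pattern does.

The results have limitations. Within a stratum, the hidden causes must be independent of the study variables, and one incomplete variable may not affect the missingness of another. The model therefore does not contain Mechanisms I, II, IV and V of \citet{ria}. A structural model with hidden causes also obeys inequality constraints that Assumption~\ref{as} omits. Our positive results apply to it directly. The negative results use arbitrarily small perturbations, so they apply to any submodel that contains a neighbourhood of the true mechanism.

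Finally, identification does not guarantee precision. The linear systems may be poorly conditioned near a threshold or when complete cases are rare, and we have not studied their finite-sample behaviour. Quantifying this conditioning, and finding exact criteria for mixed discrete and continuous variables, are natural next problems.

\end{document}
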